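# STABLE INTEGRATION OF SUBDIFFERENTIALS ALONG CONNECTED SETS UNDER A YOUNG CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that two convex functions on a Banach space have a common $\varepsilon$-subgradient at each point of a connected set. Suppose also that this set and the set of these subgradients have covering numbers $O(r^{-p})$ and $O(r^{-q})$, where $p,q\ge1$. We show that if $\sigma=1/p+1/q>1$, then the functions differ on the set by a constant, up to an error $O(\varepsilon^{(\sigma-1)/(\sigma+1)})$. This follows from a Sard-type estimate whose exponent is optimal in Hilbert space. When $\sigma=1$ and $\varepsilon=0$, the difference is constant if one of the two $O$'s is an $o$, and need not be otherwise. For $\sigma>1$ we deduce a rate of convergence in Rockafellar's formula. We also deduce Hölder stability of Kantorovich potentials for smooth costs and possibly singular sources, assuming connected support and a polynomial lower mass bound.

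## 1 Introduction

Let $f$ be a proper lower semicontinuous (lsc) convex function on a Banach space $X$. Rockafellar's formula [9] recovers $f(x)-f(x_0)$ as the supremum of the sums $\sum\langle x_i^*,x_{i+1}-x_i\rangle$ over finite chains in the graph of $\partial f$. Benoist and Daniilidis [1] showed that the chains may be confined to any tube around the segment $[x_0,x]$, and used this to read the relative continuity of $f$ from $\partial f$. Their formula has every subgradient in the tube at its disposal. Often only a part $T$ of $\partial f$ is known, such as the support of an optimal transport plan, and its domain may be thin and irregular. One then wants to know whether $T$ determines $f$ on this domain, and whether it does so stably.

Connectedness of the domain is not enough. Indeed, Whitney [12] constructed a $C^2$ function on $\mathbb R^3$ which is not constant on an arc of critical points, and on any ball such a function is a difference of convex functions. In the plane, differences of convex functions do satisfy the Morse–Sard theorem [8]. In optimal transport, the usual uniqueness theorems assume a support with connected interior (see [10], which also treats disconnected supports). Ford [4] proved uniqueness for rectifiably connected supports and asked whether rectifiability is needed. His quantitative results use arcs of bounded length and curvature. The Hölder stability theorems for potentials known to us, such as [3, 6, 7], require a source measure with a density.

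Here we replace assumptions on arcs and densities by bounds on two covering numbers. Let the domain and the range of $T$ be covered by $O(r^{-p})$ and $O(r^{-q})$ sets of diameter $r$, with $p,q\ge1$, and let the domain be connected. If $1/p+1/q>1$, then $T$ determines $f$ on its domain up to a constant, with a Hölder modulus (Theorem 3), and Rockafellar's formula converges along $T$ at a power rate (Theorem 4). For bounded operators in $\mathbb R^n$ it suffices that $p<n/(n-1)$. On the line $1/p+1/q=1$ we bound the indeterminacy by a product of Minkowski contents (Theorem 6), and we show that it can be positive.

The condition on the exponents is that of Young's theorem on Stieltjes integrals [14]. Young's argument needs a common parametrization of $x$ and $x^*$, whereas our sets need not contain any arc. We use instead an estimate of Sard type, in the quantitative spirit of Yomdin [13], and prove it by means of entropy.

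Section 2 contains notation and standard facts. The entropy estimate is proved in Section 3. Section 4 contains the main results, including an application to optimal transport and a dual characterization of relative continuity for a class of non-maximal operators. It ends with examples showing how far the results can be improved.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper lsc convex functions. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$, put
$$\partial_\varepsilon f(x)=\{x^*\in X^*: f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\ \text{ for all }y\in X\},$$
and write $\partial f=\partial_0f$. An operator $T:X\rightrightarrows X^*$ is identified with its graph, assumed nonempty. Its domain and range are $\operatorname{dom}T$ and $\operatorname{rge}T$. If $T\subset\partial_\varepsilon f\cap\partial_\varepsilon g$ and $h=g-f$, adding two subgradient inequalities gives
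$$|h(x)-h(y)|\le\|x-y\|\,\|x^*-y^*\|+2\varepsilon\qquad\text{for }(x,x^*),(y,y^*)\in T.\tag{1}$$

A *chain* of $T$ from $x_0$ to $x\in X$ with $k\ge1$ links consists of pairs $(x_i,x_i^*)\in T$, $0\le i<k$, and of the point $x_k=x$. Its *sum* is $\sum_{i<k}\langle x_i^*,x_{i+1}-x_i\rangle$. Let $R_T^k(x_0,x)$ be the supremum of the sums of chains with at most $k$ links, and let $R_T=\sup_kR_T^k$. If $T\subset\partial f$, then
$$R_T(x_0,x)\le f(x)-f(x_0).\tag{2}$$
Moreover, $R_T(x_0,\cdot)$ is a proper lsc convex function which vanishes at $x_0$ and whose subdifferential contains $T$ (see [9]). We say that *Rockafellar's formula holds for $f$ along $T$* if (2) is an equality for all $x_0,x\in\operatorname{dom}T$.

For a set $S$ in a pseudometric space, $N(S,r)$ denotes the least number of sets of diameter at most $r$ that cover $S$. Given $P>0$, we call $S$ a *$(p,P)$-set* if $N(S,r)\le(P/r)^p$ for $0<r\le P$. In that case $\operatorname{diam}S\le P$. The upper Minkowski content of order $p$ is
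$$\mathcal M_p(S)=\limsup_{r\to0}r^pN(S,r).$$
The packing dimension of $S$ is the infimum of the $s>0$ such that $S$ is a countable union of sets with $\mathcal M_s=0$. For $1\le p,q<\infty$ we always write
$$\sigma=\frac1p+\frac1q,\qquad\theta=\frac{\sigma-1}{\sigma+1}.$$
We also write $\operatorname{osc}_Sh=\sup_Sh-\inf_Sh$ and $s_+=\max(s,0)$.

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are taken with natural logarithms. Besides the chain rule, we use three standard facts about random variables with finitely many values (see [2]).

**(E1)** The quantity $I(U;V\mid W)=H(U,W)+H(V,W)-H(W)-H(U,V,W)$ is the average over $W$ of the relative entropy of the conditional law of $(U,V)$ with respect to the product of its marginals. It is nonnegative, also after further conditioning on a real random variable.

**(E2)** For probabilities $\pi,\pi'$ and any function $\phi$, we have $\mathbb E_\pi\phi\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^\phi$. Taking $\pi'$ uniform gives $H(\pi)\le-\mathbb E_\pi\phi+\ln\sum e^\phi$.

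**(E3)** If $t$ is a real function of $z$, $G$ is a standard Gaussian variable independent of $z$, and $s>0$, then $I(z;t+sG)\le\operatorname{Var}(t)/(2s^2)$.

## 3 Functions controlled by two metrics

Inequality (1) bounds the increments of $h$ by a product of two distances. A direct count makes poor use of it. For $\varepsilon=0$, it covers the values of $h$ by about $r^{-p}s^{-q}$ intervals of length $rs$, whose total length does not tend to zero when $p,q\ge1$. The next result uses all pairs of scales together.

**Proposition 1** *Let $Z$ be a nonempty finite set with pseudometrics $d_1,d_2\le1$, whose covering numbers are $N_1(r)$ and $N_2(r)$. Let $K\ge1$ be an integer, and let $h:Z\to\mathbb R$ satisfy*
$$2^{-K}<|h(z)-h(z')|\le d_1(z,z')\,d_2(z,z')\qquad\text{for }z\ne z'.$$
*Put $L=\log_2|Z|$. For all integers $A,B\ge0$ with $m:=A+B\ge K$,*
$$(m-K)L+\frac{L^2}2\le\sum_{i=1}^A\log_2N_1(2^{-i})+\sum_{j=1}^B\log_2N_2(2^{-j})+C_0m,\tag{3}$$
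*where $C_0$ is an absolute constant.*

**Proof.** The values of $h$ lie in an interval of length $1$ and are more than $2^{-K}$ apart, so $L\le K$.

For $0\le i\le m$, partition $Z$ into $N_1(2^{-i})$ cells of $d_1$-diameter at most $2^{-i}$. Give each cell of level $i\ge1$ a parent of level $i-1$ which meets it. Let $U_m(z)$ be the cell of level $m$ containing $z$, and let $U_{i-1}(z)$ be the parent of $U_i(z)$. Then $z$ is within distance $2^{-i}$ of $U_i(z)$, so points with the same label $U_i$ are at most $3\cdot2^{-i}$ apart. Define $V_j$ in the same way from $d_2$. Both $U_0$ and $V_0$ are constant.

Let $z$ be uniformly distributed on $Z$ and put $t=h(z)$. Given $(U_i,V_j)$, the variable $t$ lies in an interval of length $9\cdot2^{-i-j}$.

*Step 1: the information shared by the labels.* For a function $\phi$ of two integers, write
$$\square\phi(i,j)=\phi(i+1,j)+\phi(i,j+1)-\phi(i,j)-\phi(i+1,j+1).$$
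Let $H(i,j)=H(U_i,V_j)$. For $0\le i,j<m$ and $1\le k\le m$, put
$$\rho(i,j)=\square H(i,j)=I(U_{i+1};V_{j+1}\mid U_i,V_j)\ge0,\qquad\Theta_k=\sum_{i+j<k}\rho(i,j).$$
Telescoping gives, for $a\le m$,
$$\sum_{i<a,\ j<m}\rho(i,j)=H(a,0)+H(0,m)-H(a,m)\le H(U_a).$$
The symmetric bound holds for $V$. In particular $\Theta_m\le\ln|Z|\le m$. Since $(m-i-j)_+\le(A-i)_++(B-j)_+$, we also obtain
$$\sum_{k=1}^m\Theta_k=\sum_{i,j<m}(m-i-j)_+\,\rho(i,j)\le\sum_{a=1}^AH(U_a)+\sum_{b=1}^BH(V_b).\tag{4}$$

*Step 2: conditional variances.* Put
$$v(i,j)=\mathbb E\operatorname{Var}(t\mid U_i,V_j),\qquad w_k=4^k\sum_{i+j=k}v(i,j).$$
Clearly $w_k\le81(k+1)$. We show that $w_k$ is bounded on average. This is what prevents a logarithmic loss in the results below.

Let $i+j=k<m$ and $\ell=9\cdot2^{-k}$, and condition on a value of $(U_i,V_j)$. Under this conditioning, let $\pi$ be the law of $(U_{i+1},V_{j+1})$ and $\pi'$ the product of its marginals, and set
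$$t_1=\mathbb E(t\mid U_{i+1}),\qquad t_2=\mathbb E(t\mid V_{j+1}),\qquad\beta=\mathbb E(t-t_1)^2+\mathbb E(t-t_2)^2.$$
The variables $t_1$ and $t_2$ have the same mean. Hence
$$\mathbb E_{\pi'}(t_1-t_2)^2=\operatorname{Var}t_1+\operatorname{Var}t_2=2\operatorname{Var}t-\beta,\qquad\mathbb E_\pi(t_1-t_2)^2\le2\beta.$$
The function $\chi=(t_1-t_2)^2/\ell^2$ takes values in $[0,1]$, so $e^{-\chi/2}\le1-c\chi$ with $c=1-e^{-1/2}>0.39$. Applying (E2) to $-\chi/2$ gives $c\,\mathbb E_{\pi'}\chi\le\mathrm{KL}(\pi\|\pi')+\frac12\mathbb E_\pi\chi$. Consequently
$$\operatorname{Var}t\le\frac{1+c}{2c}\,\beta+\frac{\ell^2}{2c}\,\mathrm{KL}(\pi\|\pi')\le1.8\,\beta+2\ell^2\,\mathrm{KL}(\pi\|\pi').$$
Averaging over $(U_i,V_j)$, we get
$$v(i,j)\le1.8\,[v(i+1,j)+v(i,j+1)]+162\cdot4^{-k}\rho(i,j).$$
Summing over $i+j=k$ yields $w_k\le0.9\,w_{k+1}+162\sum_{i+j=k}\rho(i,j)$. Therefore
$$\sum_{k=1}^mw_k\le10\,(w_m+162\,\Theta_m)\le3240\,m.\tag{5}$$

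*Step 3: a lower bound for $\Theta_k$.* This step is a noisy, many-scale form of the familiar fact that a common function of two variables has entropy at most their mutual information (compare [5]).

Fix $1\le k\le m$ and let $s=(4^{-K}+4^{-k}w_k)^{1/2}$. Put $\tau=t+sG$, with $G$ as in (E3), and $\gamma(i,j)=I(z;\tau\mid U_i,V_j)\ge0$. By the chain rule,
$$H(U_i,V_j\mid\tau)=H(i,j)-\gamma(0,0)+\gamma(i,j).$$
Thus $\rho+\square\gamma\ge0$ by (E1). Moreover,
$$\sum_{i+j<k}\square\gamma(i,j)=-\gamma(0,0)+\sum_{i+j=k}\gamma(i,j)-\sum_{i=1}^k\gamma(i,k+1-i).$$
Applying (E3) conditionally gives $\gamma(i,j)\le v(i,j)/(2s^2)$. It follows that
$$I(z;\tau)=\gamma(0,0)\le\Theta_k+\sum_{i+j=k}\gamma(i,j)\le\Theta_k+\tfrac12.$$

On the other hand, the values of $h$ are $2^{-K}$-separated and $2^Ks\ge1$, so
$$\sum_{z'\in Z}e^{-(h(z')-\tau)^2/(2s^2)}\le2+\sqrt{2\pi}\,2^Ks\le5\cdot2^Ks.$$
Apply (E2) to the law of $z$ given $\tau$ and take expectations. This gives $H(z\mid\tau)\le\frac12+\ln(5\cdot2^Ks)$. Now $L\ln2=I(z;\tau)+H(z\mid\tau)$ and $4^Ks^2\le(1+w_k)4^{(K-k)_+}$. We conclude that
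$$\big(L-(K-k)_+\big)_+\ln2\le\Theta_k+3+\tfrac12\ln(1+w_k),\tag{6}$$
where the outer positive part is allowed because the right side is nonnegative.

Finally, sum (6) over $1\le k\le m$. Since $L\le K\le m$,
$$\sum_{k=1}^m\big(L-(K-k)_+\big)_+=(m-K)L+\sum_{l=0}^{K-1}(L-l)_+\ge(m-K)L+\frac{L^2}2.$$
By (5) and concavity, $\sum_k\ln(1+w_k)\le m\ln3241$. Together with (4) and the bounds $H(U_a)\le\ln N_1(2^{-a})$ and $H(V_b)\le\ln N_2(2^{-b})$, this proves (3). $\square$

**Corollary 2** *Let $Z$ be a nonempty set with pseudometrics $d_1,d_2$, and let $h:Z\to\mathbb R$ satisfy $|h(z)-h(z')|\le d_1(z,z')d_2(z,z')+2\varepsilon$ for all $z,z'$.*

*(i) If $(Z,d_1)$ is a $(p,P)$-set, $(Z,d_2)$ is a $(q,Q)$-set, $\sigma\ge1$ and $0<\varepsilon\le PQ$, then*
$$N(h(Z),\varepsilon)\le C\,(PQ/\varepsilon)^{2/(\sigma+1)},$$
*where $C$ depends only on $p$ and $q$.*

*(ii) If $\varepsilon=0$, $\sigma=1$ and the two contents below are finite, then the outer Lebesgue measure of $h(Z)$ is at most*
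$$C_1\,\mathcal M_p(Z,d_1)^{1/p}\,\mathcal M_q(Z,d_2)^{1/q},$$
*where $C_1$ is an absolute constant.*

**Proof.** (i) By scaling, assume $P=Q=1$. Let $Z'\subset Z$ be a nonempty finite set on which the values of $h$ are more than $4\varepsilon$ apart, and let $L=\log_2|Z'|$. Proposition 1 applies to $h/2$ on $Z'$, with $K$ the least positive integer such that $2^{-K}\le2\varepsilon$.

Put $L_0=2K/(\sigma+1)$, $m=\lceil\sigma L_0\rceil\ge K$, $A=\lfloor m/(\sigma p)\rfloor$ and $B=m-A$. Since $m-K\ge(\sigma-1)L_0/2$, inequality (3) gives
$$\frac{\sigma-1}2L_0L+\frac{L^2}2\le\frac{pA(A+1)+qB(B+1)}2+C_0m\le\frac{\sigma L_0^2}2+C'K,$$
with $C'$ depending only on $p$ and $q$. If $L\ge L_0$, the left side is at least $\sigma L_0^2/2+L_0(L-L_0)$. Hence $L\le L_0+C'(\sigma+1)/2$ in all cases, and $|Z'|\le C''\varepsilon^{-2/(\sigma+1)}$. For a maximal $Z'$, the set $h(Z)$ is covered by $|Z'|$ intervals of length $8\varepsilon$.

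(ii) Both pseudometrics are bounded, so by scaling we assume $d_1,d_2\le1$. Take $\alpha>\mathcal M_p(Z,d_1)$ and $\beta>\mathcal M_q(Z,d_2)$. Let $Z'$ be a maximal set on which the values of $h$ are more than $2^{-K}$ apart, and let $L=\log_2|Z'|$.

Apply (3) with $A=\lfloor K/p\rfloor$ and $B=K-A$. As $K\to\infty$, we have $pA^2+qB^2=K^2+O(1)$ and $pA+qB=2K+O(1)$. Hence
$$KL-\frac{K^2}2\le\frac{L^2}2\le\frac{K^2}2+K\big(\log_2(\alpha^{1/p}\beta^{1/q})+C_0+1\big)+O(1).$$
The outer measure of $h(Z)$ is at most $2^{L-K+1}$. Letting $K\to\infty$ bounds it by $2^{C_0+2}\alpha^{1/p}\beta^{1/q}$. $\square$

## 4 Main results

We first treat $\sigma>1$, where the conclusions are quantitative, and then the critical case $\sigma=1$.

### 4.1 Stability along connected sets

**Theorem 3** *Let $T\subset\partial_\varepsilon f\cap\partial_\varepsilon g$. Suppose that $\operatorname{dom}T$ is a $(p,P)$-set and $\operatorname{rge}T$ is a $(q,Q)$-set, where $p,q\ge1$, $\sigma>1$ and $0<\varepsilon\le PQ$. There is a constant $C$, depending only on $p$ and $q$, with the following properties.*

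*(i) The set $(g-f)(\operatorname{dom}T)$ can be covered by $C(PQ/\varepsilon)^{2/(\sigma+1)}$ intervals of length $\varepsilon$.*

*(ii) If $\operatorname{dom}T$ is connected, then*
$$\operatorname{osc}_{\operatorname{dom}T}(g-f)\le C\,(PQ)^{1-\theta}\,\varepsilon^\theta.$$

**Proof.** Let $h=g-f$. By (1), Corollary 2(i) applies to $Z=T$, with the pseudometrics induced by the norms of $X$ and $X^*$. This gives (i).

Any two points $x,y$ of a connected set are joined by a finite sequence in the set with steps at most $\varepsilon/Q$. By (1), $h$ changes by at most $3\varepsilon$ at each step. Every number between $h(x)$ and $h(y)$ is therefore within $3\varepsilon$ of $h(\operatorname{dom}T)$, and
$$|h(x)-h(y)|\le7\varepsilon\,N(h(\operatorname{dom}T),\varepsilon).$$
Since $1-\theta=2/(\sigma+1)$, this proves (ii). $\square$

The proof of (ii) uses only steps of size $\varepsilon/Q$. It therefore applies also to sufficiently dense finite samples of a connected set.

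Charging a price $\varepsilon$ for each link turns Theorem 3 into a rate of convergence.

**Theorem 4** *Let $T\subset\partial f$. Suppose that $\operatorname{dom}T$ is a connected $(p,P)$-set and $\operatorname{rge}T$ is a $(q,Q)$-set, where $p,q\ge1$ and $\sigma>1$. For all $x_0,x\in\operatorname{dom}T$ and $k\ge1$,*
$$0\le f(x)-f(x_0)-R_T^k(x_0,x)\le C\,PQ\,k^{-(\sigma-1)/2},$$
*where $C$ depends only on $p$ and $q$.*

**Proof.** By scaling, assume $P=Q=1$. For $0<\varepsilon\le1$, define
$$g(y)=\sup_{l\ge1}\,[R_T^l(x_0,y)-l\varepsilon].$$
This function is lsc and convex. By (2), it is finite on $\operatorname{dom}T$ and $g(x_0)=-\varepsilon$. Appending one link to a chain shows that $T\subset\partial_\varepsilon g$.

Theorem 3(ii) now provides a constant $C'$ and an integer $l\ge1$ such that
$$[f(x)-f(x_0)-R_T^l(x_0,x)]+l\varepsilon\le C'\varepsilon^\theta.$$
Both terms on the left are nonnegative. If $k\ge C'$, choose $\varepsilon=(C'/k)^{1/(1-\theta)}$. Then $l\le k$, and the assertion follows because $\theta/(1-\theta)=(\sigma-1)/2$. If $k<C'$, use a chain with one link, whose error is at most $\langle x^*-x_0^*,x-x_0\rangle\le1$ for $x^*\in T(x)$. $\square$

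The exponent in Theorem 3(i) cannot be lowered in $\ell^2$, for any admissible $p$ and $q$.

**Example 1.** Choose $a,b\in\mathbb R^3$ with $|a|=1/p$, $|b|=1/q$ and $|a+b|=1$. Let $(\zeta_l)$ be a sequence equidistributed on the unit sphere. For large $n$ and $1\le l\le n$, put
$$\xi_l=\frac n2\Big(\frac1p+\langle a,\zeta_l\rangle\Big),\qquad\eta_l=\frac n2\Big(\frac1q+\langle b,\zeta_l\rangle\Big),\qquad u=\frac{(\sigma-1)n}2.$$
By Archimedes' theorem, a linear functional is uniformly distributed over its range on the sphere. Thus $\xi_l$, $\eta_l$ and $\xi_l+\eta_l$ are asymptotically uniform on $[0,n/p]$, $[0,n/q]$ and $[u,u+n]$. After reordering the $n$ indices, there is a number $\Delta=o(n)$, with $\Delta\ge\log_2n$, such that for all $s\ge0$ and $l\le n$,
$$\#\{i:\xi_i\le s\}\le ps+\Delta,\qquad\#\{i:\eta_i\le s\}\le qs+\Delta,\qquad\xi_l+\eta_l\le u+l+\Delta.$$

Let $\alpha_l=2^{-\xi_l-2\Delta}$, $\beta_l=2^{-\eta_l-2\Delta}$ and $\gamma_l=2^{-u-l-5\Delta}$, so that $\gamma_l\le\alpha_l\beta_l$. On $\ell^2$, with its usual basis $(e_l)$, define
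$$f(x)=\sum_{l\le n}\beta_l(x_l-\alpha_l)_+,\qquad g(x)=\sum_{l\le n}\big(\beta_l(x_l-\alpha_l)+\gamma_l\big)_+.$$
Let $T$ consist of the pairs $(\sum\omega_l\alpha_le_l,\sum\omega_l\beta_le_l)$ with $\omega\in\{0,1\}^n$. Then $T\subset\partial f\cap\partial g$.

For $s\ge0$, at most $ps$ indices satisfy $\xi_l<s-\Delta$. Fixing the corresponding $\omega_l$ leaves a subset of $\operatorname{dom}T$ of diameter at most $\sqrt n\,2^{-s-\Delta}\le2^{-s}$. So $\operatorname{dom}T$ is a $(p,1)$-set, and likewise $\operatorname{rge}T$ is a $(q,1)$-set.

On $\operatorname{dom}T$, the function $g-f$ takes the $2^n$ values $\sum\omega_l\gamma_l$, which are at least $\gamma_n$ apart. For $\varepsilon=\gamma_n/2$, covering them requires $2^n=\varepsilon^{-2/(\sigma+1)+o(1)}$ intervals of length $\varepsilon$.

### 4.2 Stability of Kantorovich potentials

Let $\Omega_1,\Omega_2$ be compact metric spaces. Let $c:\Omega_1\times\Omega_2\to\mathbb R$ be $\Lambda$-Lipschitz in each variable, and suppose that
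$$|c(x,y)-c(x,y')-c(x',y)+c(x',y')|\le\Lambda\,d(x,x')\,d(y,y').\tag{7}$$
Every $C^2$ cost on $\mathbb R^n\times\mathbb R^n$ has these properties on compact sets.

A *Kantorovich pair* for probabilities $(\mu,\nu)$ is a pair of $\Lambda$-Lipschitz functions $(\varphi,\psi)$ maximizing $\int\varphi\,d\mu+\int\psi\,d\nu$ subject to $\varphi(x)+\psi(y)\le c(x,y)$. Such pairs exist, and the maximum equals the minimum of $\int c\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$ [11, Theorem 5.10]. We write $W_1$ for the Kantorovich–Rubinstein distance.

**Theorem 5** *Let $c$ be as above. Suppose that $E=\operatorname{supp}\mu$ is a connected $(p,P)$-set and $\operatorname{supp}\nu$ is a $(q,Q)$-set, where $p,q\ge1$ and $\sigma>1$. Suppose also that, for some $a,b>0$,*
$$\mu(B(x,r))\ge br^a\qquad\text{for all }x\in E,\ 0<r\le1.$$
*Let $\mu',\nu'$ be arbitrary probabilities on $\Omega_1,\Omega_2$. If $(\varphi,\psi)$ and $(\varphi',\psi')$ are Kantorovich pairs for $(\mu,\nu)$ and $(\mu',\nu')$, then*
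$$\operatorname{osc}_E(\varphi'-\varphi)\le C\,\big(W_1(\mu,\mu')+W_1(\nu,\nu')\big)^{\theta/(a+1)},$$
*where $C$ depends only on $p,q,P,Q,a,b$ and $\Lambda$.*

**Proof.** Assume $\Lambda=1$. Put $w=W_1(\mu,\mu')+W_1(\nu,\nu')$ and $h=\varphi'-\varphi$. It suffices to prove $\operatorname{osc}_Eh\le C\varepsilon^\theta$ for every $\varepsilon>(2w/b)^{1/(a+1)}$. Since $\operatorname{osc}_Eh\le2P$, we may assume $\varepsilon\le\min(1,PQ)$.

Let $\pi$ be an optimal coupling of $\mu$ and $\nu$, and put $u(x,y)=c(x,y)-\varphi'(x)-\psi'(y)\ge0$. The Lipschitz bounds and the optimality of $(\varphi',\psi')$ give
$$\int\varphi'\,d\mu+\int\psi'\,d\nu\ \ge\ \int\varphi\,d\mu'+\int\psi\,d\nu'-w\ \ge\ \int c\,d\pi-2w.$$
Thus $\int u\,d\pi\le2w$. The complement of $Z=\{z\in\operatorname{supp}\pi:u(z)\le\varepsilon\}$ has $\pi$-measure at most $2w/\varepsilon<b\varepsilon^a$. Hence every point of $E$ is within distance $\varepsilon$ of the first projection $E'$ of $Z$.

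On $\operatorname{supp}\pi$ we have $\varphi(x)+\psi(y)=c(x,y)$. For $(x,y),(x',y')\in Z$, it follows that
$$\varphi(x')-\varphi(x)\ge c(x',y')-c(x,y'),\qquad\varphi'(x')-\varphi'(x)\le c(x',y)-c(x,y)+\varepsilon.$$
By (7) and symmetry, $|h(x)-h(x')|\le d(x,x')d(y,y')+\varepsilon$. Corollary 2(i) gives $N(h(E'),\varepsilon)\le C\varepsilon^{\theta-1}$. Finally, $h(E)$ is an interval contained in the $2\varepsilon$-neighbourhood of $h(E')$, so its length is at most $5C\varepsilon^\theta$. $\square$

Every bounded subset of $\mathbb R^n$ is an $(n,Q)$-set for some $Q$. So if $\Omega_2\subset\mathbb R^n$ and $p<n/(n-1)$, the estimate is uniform over all targets $\nu$.

### 4.3 The critical case and relative continuity

Inequality (1) and Corollary 2(ii) give at once the following inequality of Hölder type.

**Theorem 6** *Let $T\subset\partial f\cap\partial g$, and let $1<p,q<\infty$ satisfy $1/p+1/q=1$. If the two contents below are finite, then the outer Lebesgue measure of $(g-f)(\operatorname{dom}T)$ is at most*
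$$C_1\,\mathcal M_p(\operatorname{dom}T)^{1/p}\,\mathcal M_q(\operatorname{rge}T)^{1/q}.$$

Here $\operatorname{rge}T$ is bounded, so $g-f$ is continuous on $\operatorname{dom}T$ by (1). If $\operatorname{dom}T$ is connected, the theorem therefore bounds the oscillation of $g-f$. For unbounded operators, continuity becomes a separate question.

**Definition 7** An operator satisfies *Young's condition* if it is a countable union of operators $T_i$ with the following property: for some conjugate exponents $1<p_i,q_i<\infty$, the contents $\mathcal M_{p_i}(\operatorname{dom}T_i)$ and $\mathcal M_{q_i}(\operatorname{rge}T_i)$ are finite and one of them is zero.

This holds if the domain and the range have finite packing dimensions whose reciprocals have sum greater than $1$. In $\mathbb R^n$, $n\ge2$, it holds whenever the domain has packing dimension less than $n/(n-1)$.

**Theorem 8** *Let $T\subset\partial f$ satisfy Young's condition, and let $E=\operatorname{dom}T$ be connected. The following are equivalent.*

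*(i) The restriction $f|_E$ is continuous, and Rockafellar's formula holds for $f$ along $T$.*

*(ii) For every $x_0\in E$, $\ \liminf_{x\to x_0,\ x\in E}R_T(x,x_0)\ge0$.*

*(iii) Every proper lsc convex $g$ with $T\subset\partial g$ has a continuous restriction to $E$.*

*These conditions hold if $T$ has a locally bounded selection on $E$.*

**Proof.** (i) implies (ii). We have $R_T(x,x_0)=f(x_0)-f(x)$, which tends to $0$.

(ii) implies (iii). By (2), $g(x)\le g(x_0)-R_T(x,x_0)$. Thus $g|_E$ is upper semicontinuous at $x_0$, and hence continuous there.

(iii) implies (i). Fix $x_0\in E$ and let $g=R_T(x_0,\cdot)$. Both $f|_E$ and $g|_E$ are continuous, so $(g-f)(E)$ is an interval. By Theorem 6, applied to each $T_i$, this interval has measure zero. Hence $g=f-f(x_0)$ on $E$.

Finally, $R_T(x,x_0)\ge\langle x^*,x_0-x\rangle$ for every $x^*\in T(x)$. A locally bounded selection therefore gives (ii). $\square$

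Without relative continuity, even a smooth planar arc may fail to determine the function.

**Example 2.** As in [1, Example 1], let $f(x_1,x_2)=x_2^2/x_1$ for $x_1>0$, let $f(0,0)=0$, and let $f=+\infty$ elsewhere. On $E=\{(t^2,t):0\le t\le1\}$, put $T=\nabla f$ for $t>0$ and $T(0,0)=0$. Then $T$ satisfies Young's condition, and $T\subset\partial f\cap\partial g$ for $g=\max(f,1)$. However, $g-f$ equals $1$ at the origin and $0$ on the rest of $E$.

### 4.4 Classification according to the exponents

We now adapt Whitney's construction [12] to show that two finite contents of conjugate orders do not force uniqueness.

**Proposition 9** *Let $1<p<\infty$, let $p'$ be the conjugate exponent, and let $n>\max(p,p')$ be an integer. There exist a compact connected set $E\subset\mathbb R^n$, a continuous map $T:E\to\mathbb R^n$ and Lipschitz convex functions $f,g$ on $\mathbb R^n$ with the following properties:*

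*(i) $E$ is a $(p,P)$-set and $T(E)$ is a $(p',Q)$-set, for some $P$ and $Q$;*

*(ii) $T\subset\partial f\cap\partial g$, and $g-f$ is not constant on $E$.*

**Proof.** Put $J=2^n$, $\lambda=J^{-1/p}$ and $\kappa=J^{-1/p'}$. Then $\lambda,\kappa<1/2$ and $\lambda\kappa=1/J$. Let $c_1,\dots,c_J$ be the points of $\{1/4,3/4\}^n$, and write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Define
$$S_k(x)=c_k+\lambda(x-\tfrac12\mathbf 1),\qquad S_k'(x)=c_k+\kappa(x-\tfrac12\mathbf 1).$$
The cubes $S_k([0,1]^n)$ are pairwise disjoint and lie in the interior of $[0,1]^n$.

*A self-similar convex function.* The contraction principle gives a continuous nondecreasing function $\psi$ on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$, which satisfies
$$\psi\big(c+\lambda(s-\tfrac12)\big)=c+\kappa\big(\psi(s)-\tfrac12\big)\qquad\text{for }c\in\{\tfrac14,\tfrac34\},\ s\in[0,1],$$
and is affine on the three remaining intervals. It has positive slope on a dense union of intervals, so it is strictly increasing. On $[0,1]^n$, put
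$$F(x)=\sum_{i=1}^n\int_0^{x_i}\psi,\qquad\Psi=\nabla F,\qquad D(x,y)=F(y)-F(x)-\langle\Psi(x),y-x\rangle.$$
The function $D$ is continuous, and positive off the diagonal. Since $\Psi\circ S_k=S_k'\circ\Psi$, we have $D(S_kx,S_ky)=D(x,y)/J$.

*The connected set.* As $n\ge3$, we can choose pairwise disjoint polygonal arcs $\Gamma_0,\dots,\Gamma_J$ in $[0,1]^n$ as follows. The arc $\Gamma_0$ joins $\mathbf 0$ to $S_1\mathbf 0$, the arc $\Gamma_k$ joins $S_k\mathbf 1$ to $S_{k+1}\mathbf 0$ for $0<k<J$, and $\Gamma_J$ joins $S_J\mathbf 1$ to $\mathbf 1$. The arcs meet the small cubes only at these endpoints. Let $\Gamma$ be their union.

The sets $E_0=[0,1]^n$ and $E_{m+1}=\Gamma\cup\bigcup_kS_k(E_m)$ are compact, connected and decreasing. Their intersection $E$ is therefore compact and connected, and $E=\Gamma\cup\bigcup_kS_k(E)$. The contraction principle gives a continuous $h:E\to[0,1]$ with
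$$h(\mathbf 0)=0,\qquad h(\mathbf 1)=1,\qquad h=\frac kJ\ \text{ on }\Gamma_k,\qquad h\circ S_k=\frac{k-1+h}J.$$

*The two functions.* The function $h$ is constant near $\mathbf 0$ and near $\mathbf 1$, and hence near each point of $\Gamma$. By compactness, there is an $r_0>0$ such that $h(x)=h(y)$ whenever $x\in\Gamma$, $y\in E$ and $|x-y|<r_0$. Take $r_0$ smaller than the distances between the small cubes, and let $c_0>0$ be the minimum of $D(x,y)$ for $|x-y|\ge r_0$. Then
$$c_0|h(x)-h(y)|\le D(x,y)\qquad\text{for all }x,y\in E.\tag{8}$$
Indeed, this follows from the choice of $r_0$ and $c_0$ if no $S_k(E)$ contains both points. Any other pair of distinct points reduces to that case by finitely many maps $S_k^{-1}$, each of which multiplies both sides by $J$.

Let $T=\Psi|_E$, and for $y\in\mathbb R^n$ define
$$f(y)=\max_{x\in E}\,[F(x)+\langle\Psi(x),y-x\rangle],\qquad g(y)=\max_{x\in E}\,[F(x)+c_0h(x)+\langle\Psi(x),y-x\rangle].$$
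By (8), when $y\in E$ both maxima are attained at $x=y$. Hence $T\subset\partial f\cap\partial g$ and $g-f=c_0h$ on $E$. This proves (ii).

*Covering numbers.* The curves $\Psi(\Gamma_k)$ have finite length, because each coordinate of $\Psi$ is monotone along every segment. Fix $m$. The set $E$ consists of $J^m$ copies of itself with ratio $\lambda^m$ and, for each $j<m$, of $J^j$ copies of $\Gamma$ with ratio $\lambda^j$. Each of the latter can be cut into $O(\lambda^{j-m}+\kappa^{j-m})$ pieces of diameter at most $\lambda^m$ whose images under $\Psi$ have diameter at most $\kappa^m$. Moreover,
$$\sum_{j<m}J^j(\lambda^{j-m}+\kappa^{j-m})=J^m\sum_{j<m}(\kappa^{m-j}+\lambda^{m-j})\le2J^m.$$
Writing $M=J^m$, we have shown that
$$E\text{ splits into }O(M)\text{ sets of diameter }O(M^{-1/p})\text{ whose images have diameter }O(M^{-1/p'}).\tag{9}$$
This proves (i). $\square$

In particular, for $n\ge3$ the threshold $n/(n-1)$ in $\mathbb R^n$ cannot be raised. The same construction limits the exponent of stability.

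**Example 3.** Let $p>1$, $q\ge1$ and $\sigma>1$, and take $E,T,f,g$ from Proposition 9. Choose a point in each set of (9), and let $T_M(x)$ be the value of $T$ at the point chosen in the set containing $x$. If $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, then $y^*\in\partial_\delta f(x)$ with $\delta=\langle x^*-y^*,x-y\rangle$. Hence $T_M\subset\partial_\delta f\cap\partial_\delta g$ with $\delta=O(1/M)$.

Multiply $f$, $g$ and $T_M$ by $M^{1-\sigma}$. At scale $r\le1$, the range of the new operator has covering number
$$O\big(\min\{M,\ 1+(M^{1-\sigma}/r)^{p'}\}\big)=O(r^{-q}),$$
uniformly in $M$. To see this, use the first bound for $r\le M^{-1/q}$ and the second otherwise. The hypotheses of Theorem 3 thus hold with fixed $P,Q$ and with $\varepsilon=O(M^{-\sigma})$, while the oscillation equals $c_0M^{1-\sigma}$.

For $p>1$, the best exponent in Theorem 3(ii) therefore lies between $(\sigma-1)/(\sigma+1)$ and $(\sigma-1)/\sigma$. These numbers differ by a factor less than $2$. We have not determined the exact value, since the sets of Example 1 are not connected.

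To summarize, let $1<p,q<\infty$, and let $T\subset\partial f$ have connected domain, with $N(\operatorname{dom}T,r)=O(r^{-p})$ and $N(\operatorname{rge}T,r)=O(r^{-q})$.

| Exponents | Rockafellar's formula along $T$ |
|---|---|
| $1/p+1/q>1$ | holds, with a power rate and Hölder stability (Theorems 3 and 4) |
| $1/p+1/q=1$, and one $O$ is an $o$ | holds (Theorem 8) |
| $1/p+1/q\le1$, with no further assumption | can fail, even in finite dimensions (Proposition 9) |
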